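\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{On the Sample Size of Voting Consensus Protocols\\ without Common Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a voting consensus protocol, each of $N$ weighted nodes queries $k$ nodes per round, drawn afresh from a fixed law. The fast probabilistic consensus withstands a Byzantine adversary of constant weight with small $k$, but it is supplied with common random thresholds. We study the cost of doing without them, against a static, omniscient and computationally unbounded adversary of weight $q<1/2$.

Let $\kappa(x)$ be the least number of nodes whose total weight exceeds $x$. We prove that every $T$-round protocol needs $kT^{5/2}=\Omega(\gamma^2\kappa(q-\gamma))$ for all $0<\gamma<q$, even to make a bare majority of the weight agree. The nodes may use the identities of the nodes they query, unlimited memory, and replies of any length. Conversely, for fixed $\gamma$ with $q+\gamma<1/3$, it suffices to use $T=O(\log N)$ and $k=O(\kappa(q+\gamma)\log N)$, with replies of polynomial length. In particular, for equal weights and uniform sampling, no protocol with polylogarithmic $k$ and $T$ tolerates more than $\sqrt N\,\mathrm{polylog}\,N$ Byzantine nodes.
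\end{abstract}

\section{Introduction}

\subsection{Preliminaries}
Voting consensus protocols are attractive because they are cheap. In each round a node asks $k$ random nodes for their opinions, and $k$ can be far smaller than the size $N$ of the network. M\"uller, Penzkofer, Camargo and Saa \cite{MPCS} equip the nodes with weights. They show that sampling in proportion to weight, and then counting all votes equally, is fair: splitting or merging nodes does not change their voting power. They go on to examine what weights do to scalability, centralization and anonymity.

Their reference protocol is the fast probabilistic consensus (FPC) of Popov and Buchanan \cite{FPC}. It has one ingredient that is not voting. In every round all nodes receive the same random threshold, which must come from a trusted source or from a separate protocol. Without it, Byzantine nodes can hold plain majority dynamics in a split state \cite{PM}.

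This leaves open whether a better rule could dispense with the common randomness. Nodes could keep confidence counters, remember who said what, forward what they have heard, or elect a committee that draws the thresholds. Indeed, if nodes may \emph{choose} whom they talk to, committee elections give almost-everywhere agreement at polylogarithmic cost \cite{KSSV,BLLNY}. We ask whether any protocol based on random sampling can do the same.

\subsection{Weights and sample size}
The answer depends on the weights through the \emph{Nakamoto coefficient} $\kappa(x)$, the least number of nodes that together hold more than a share $x$ of the weight. The adversary corrupts nodes of total weight at most $q<1/2$ before the protocol starts. It sees all states and is computationally unbounded, so signatures are not available. It has no control over scheduling or over the honest samples.

Our main result, Theorem~\ref{thm:lower}, implies that every $T$-round voting protocol without common randomness needs
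\begin{equation}\label{eq:main}
kT^{5/2}\ \ge\ c\,\gamma^2\,\kappa(q-\gamma)\qquad\text{for all }0<\gamma<q,
\end{equation}
where $c>0$ is an absolute constant. This holds for every fixed sampling law, fair or not, and for every update rule. It holds even if we only require that, with probability $2/3$, more than half of the weight agrees on a valid value.

Theorem~\ref{thm:upper} shows that $\kappa$ is the right parameter. For fixed $\gamma$ with $q+\gamma<1/3$, there is a protocol with fair sampling, $O(\log N)$ rounds, $O(\kappa(q+\gamma)\log N)$ queries per node and round, and replies of polynomial length. Thus, up to polylogarithmic factors and the slack $\gamma$, the sample size needed for polylogarithmic time is the Nakamoto coefficient. In this model, a protocol without common randomness cannot be secure, scalable and decentralized at once.

For equal weights and uniform sampling, the lower bound has two consequences. If a constant fraction of the nodes is Byzantine, polylogarithmic time requires $N^2/\mathrm{polylog}\,N$ queries in total. If $k$ and $T$ are both polylogarithmic, at most $\sqrt N\,\mathrm{polylog}\,N$ Byzantine nodes can be tolerated. The second bound is close to what simple majority dynamics already achieve.

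The proof combines two kinds of misbehavior. Some Byzantine nodes pretend to have received answers that were never given. This hides the state of any small set of honest nodes, so the progress towards a decision can be measured by a Lipschitz function of the states. Other Byzantine nodes alter their own states. We show that a random set of such nodes can cancel the fluctuations of any Lipschitz function, up to an error that does not depend on $N$.

\subsection{IOTA}
The motivating application of \cite{MPCS} is the IOTA ledger, whose weights are modeled there by a Zipf law with parameter $s$ close to $1$. For fixed $q<1/3$ and polylogarithmic time, our results show that the critical sample size, as a power of $N$, has exponent $1$ if $s<1$, exponent $q$ if $s=1$, and exponent $0$ if $s>1$.

\subsection{Outline}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} defines the protocols and the adversary. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:upper} gives the matching protocol. Section~\ref{sec:count} proves a stronger bound for protocols that only count one-bit votes. Section~\ref{sec:zipf} treats Zipf laws, and Section~\ref{sec:discussion} discusses what remains open.

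\section{Related work}\label{sec:related}

\subsection{Voting consensus protocols}
Fairness of weighted sampling is studied in \cite{MPCS,GMS}. Random thresholds go back to Rabin \cite{Rabin} and were combined with sampling in \cite{FPC}. Without common randomness, majority-type dynamics are known to withstand roughly $\sqrt N$ faulty nodes \cite{AAE,DGMSS}. Popov and M\"uller \cite{PM} explain through metastability why such dynamics are vulnerable to a larger adversary. These results concern particular rules, whereas \eqref{eq:main} concerns all rules.

\subsection{Byzantine agreement with full information}
Polynomial lower bounds on time are known when the adversary corrupts nodes adaptively \cite{BB,Efron}, blocks a changing set of nodes \cite{RSS}, or controls an asynchronous schedule \cite{Aspnes,AC}. Lewko \cite{Lewko} proves an exponential bound for a class of symmetric asynchronous protocols. Our adversary has none of these powers. Against a static adversary in a synchronous network, Holtby, Kapron and King \cite{HKK} show that scalable protocols leave some honest nodes out of the agreement, but only a vanishing fraction of them. We know of no earlier bound of this kind that rules out agreement by a majority.

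Several of our tools have predecessors. Keeping an execution undecided by backward induction is the standard valency method, used for randomized protocols in \cite{Aspnes,BB,AC}. Random coalitions are used to bias coin-flipping games by Russell, Saks and Zuckerman \cite{RSZ}. Lemma~\ref{lem:iso} is proved by Talagrand's induction method \cite{Talagrand}, and our Lipschitz functions are built with McShane's formula \cite{McShane}. Section~\ref{sec:upper} adapts the committee elimination of Russell and Zuckerman \cite{RZ}, which underlies the $O(\log N)$-round protocols of \cite{BPV,GPV}. Our committees need only a small honest minority, because the votes are cast by the whole network. In Section~\ref{sec:count} the adversary tops up the honest votes to a prescribed total, an idea that appears in \cite{Lewko}.

\section{Voting consensus protocols}\label{sec:model}
The nodes $1,\dots,N$ have weights $m_i>0$ with $\sum_i m_i=1$. We write $m(D)=\sum_{i\in D}m_i$ and, for $0<x<1$,
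\[
\kappa(x)=\min\{|D|: m(D)>x\}.
\]
Queries are drawn from a probability vector $p=(p_1,\dots,p_N)$. The sampling is \emph{fair} if $p=m$.

\begin{definition}[Voting protocol]
Each node has a state, which is initially its input in $\{0,1\}$. In each round $t=1,\dots,T$:
\begin{enumerate}
\item every node holds a reply, which is a function of its state;
\item every node draws $k$ nodes independently from $p$ and receives, for each draw $j$, the \emph{answer} $(j,\text{reply of }j)$;
\item every node draws a new state from a law that depends on its state and its $k$ answers, independently of the other nodes.
\end{enumerate}
The final state of a node determines its output, which is $0$, $1$ or undecided. The sets of states and replies are finite, of any size. All rules may depend on the node, the round, the weights and all parameters.
\end{definition}

This covers every voting scheme $(f,g)$ of \cite{MPCS} with deterministic or privately random thresholds. It also covers local termination rules, confidence counters, and nodes that forward their entire history. It does not provide common randomness.

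\begin{definition}[Adversary]
An adversary of weight $q$ chooses, before the first round, a set $B$ of \emph{Byzantine} nodes with $m(B)\le q$. The other nodes are \emph{honest}. The adversary knows all current and past states, but no future random choices. It chooses the reply to every query that reaches $B$. It is \emph{cautious} if each node of $B$ gives the same reply to all queries of a round.
\end{definition}

\begin{definition}[Consensus]
A value is \emph{valid} if it is the input of some honest node. An execution reaches \emph{consensus} if all honest nodes output the same valid value. It reaches \emph{weak consensus} if honest nodes of total weight greater than $1/2$ output the same valid value.
\end{definition}

We always assume $q<1/2$, so consensus implies weak consensus.

We recall why a common threshold helps \cite{Rabin,FPC}. Assume fair sampling and $q+\gamma<1/3$ with $\gamma>0$. In a \emph{poll}, a node computes the fraction $\eta$ of its answers that say yes to a given question. Let $S$ be the weight of the honest nodes that say yes. The poll is \emph{accurate} if
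\begin{equation}\label{eq:acc}
S-\gamma/2\ \le\ \eta\ \le\ S+m(B)+\gamma/2 .
\end{equation}
Apply Hoeffding's inequality to the honest yes and no answers. Whatever the adversary does, a poll is inaccurate with probability at most $2e^{-k\gamma^2/2}$. In a \emph{threshold step}, every node polls for opinion $1$. It adopts $1$ if $\eta>U$ and $0$ otherwise, where $U\in\{1/3,2/3\}$.

\begin{lemma}\label{lem:threshold}
Suppose that all polls of a threshold step are accurate.
\begin{enumerate}
\item[(a)] Unanimous honest opinions are preserved, even if the nodes use different values of $U$.
\item[(b)] One of the two values of $U$, determined by $S$ and $B$, makes the honest opinions unanimous if all honest nodes use it.
\end{enumerate}
\end{lemma}
\begin{proof}
If $S=0$ then $\eta<1/3$, and if $S=1-m(B)$ then $\eta>2/3$. The interval in \eqref{eq:acc} is shorter than $1/3$, so it misses one of the two thresholds.
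\end{proof}

\section{A lower bound on the sample size}\label{sec:lower}

\subsection{Steering with a random coalition}
Let $X=(X_1,\dots,X_n)$ have a product law $P$ on a product of finite sets. Independently of $X$, let $R\subseteq\{1,\dots,n\}$ contain each index independently with probability $\pi\in(0,1)$. Write $d$ for the Hamming distance and
\[
d_R(x,E)=\min_{y\in E}|\{i\notin R: x_i\ne y_i\}|.
\]
The distance from $X$ to a set of probability $1/2$ can be of order $\sqrt n$. When the coordinates in $R$ can be changed for free, the dependence on $n$ disappears.

\begin{lemma}\label{lem:iso}
If $P(E)>0$, then $\E\big[(1-\pi)^{-d_R(X,E)}\big]\le 1/P(E)$.
\end{lemma}
\begin{proof}
Put $\theta=1/(1-\pi)$. We use induction on $n$, the case $n=0$ being trivial. Let $E_\omega=\{x':(x',\omega)\in E\}$ and $E_*=\bigcup_\omega E_\omega$. Writing $P$ also for the law of the first $n-1$ coordinates $X'$, put $g(\omega)=P(E_\omega)/P(E_*)\in[0,1]$.

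Condition on $X_n=\omega$ and on whether $n\in R$. If $n\in R$, then $d_R(X,E)=d_R(X',E_*)$. By induction, the conditional expectation of $\theta^{d_R(X,E)}$ is at most $1/P(E_*)$. If $n\notin R$, then $d_R(X,E)$ is at most $1+d_R(X',E_*)$ and at most $d_R(X',E_\omega)$. The conditional expectation is then at most
\[
\frac{\min\{\theta,1/g(\omega)\}}{P(E_*)}\le\frac{1+\theta(1-g(\omega))}{P(E_*)} .
\]
For this inequality, use $1/g=1+(1-g)/g$ if $\theta g\ge1$, and $\theta<1+\theta-\theta g$ otherwise.

Let $\bar g=\E g(X_n)=P(E)/P(E_*)$. Since $(1-\pi)\theta=1$, averaging gives
\[
\E\,\theta^{d_R(X,E)}\le\frac{2-\bar g}{P(E_*)}\le\frac1{\bar g\,P(E_*)}=\frac1{P(E)} .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:steer}
Let $\varphi$ be $1$-Lipschitz for $d$. To each product law $P$ one can assign a number $z(P)\in[\min\varphi,\max\varphi]$ with the following properties.
\begin{enumerate}
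\item[(a)] $z(P)$ is continuous in $P$.
\item[(b)] If $P$ and $P'$ differ in at most $r$ marginals, then $|z(P)-z(P')|\le r$.
\item[(c)] Given $(X,R)$, one can choose a random $Y$ that equals $X$ outside $R$, such that $\E\varphi(Y)=z(P)$ and $\operatorname{Var}\varphi(Y)\le5/\pi^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\varphi^-$ and $\varphi^+$ be the minimum and maximum of $\varphi$ over the points that equal $X$ outside $R$. Define
\[
\Psi(z)=\E\big[\operatorname{dist}(z,[\varphi^-,\varphi^+])^2\big],\qquad
\psi_P(z)=\E(\varphi^--z)_+-\E(z-\varphi^+)_+ .
\]
Then $\Psi'=-2\psi_P$. The function $\psi_P$ is strictly decreasing, because $R=\emptyset$ has positive probability. Also $\psi_P(\min\varphi)\ge0\ge\psi_P(\max\varphi)$. Let $z(P)$ be its unique zero, which is the minimizer of $\Psi$. Since $\psi_P(z)$ is jointly continuous in $(P,z)$, we obtain (a).

For (b), couple the two laws so that the samples differ in at most $r$ coordinates, and use the same $R$. Then $\varphi^-$ and $\varphi^+$ change by at most $r$. Hence $\psi_{P'}(z+r)\le\psi_P(z)$, and $z(P')\le z(P)+r$. The reverse bound follows by symmetry.

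For (c), let $z_0$ be a median of $\varphi(X)$ and let $E=\{\varphi\le z_0\}$. The Lipschitz property gives $(\varphi^--z_0)_+\le d_R(X,E)$. By Lemma~\ref{lem:iso},
\[
1+\tfrac{\pi^2}{2}\,\E\big[d_R(X,E)^2\big]\le\E\, e^{\pi d_R(X,E)}\le2 .
\]
Thus $\E[(\varphi^--z_0)_+^2]\le2/\pi^2$. The same bound holds for $(z_0-\varphi^+)_+$. Therefore $\Psi(z(P))\le\Psi(z_0)\le4/\pi^2$.

Let $Z$ be the point of $[\varphi^-,\varphi^+]$ closest to $z(P)$. Then $\E Z-z(P)=\psi_P(z(P))=0$ and $\operatorname{Var}Z=\Psi(z(P))$. Pass from a point attaining $\varphi^-$ to a point attaining $\varphi^+$ by changing one coordinate of $R$ at a time. The number $Z$ lies between two consecutive values of $\varphi$ on this path, and these differ by at most $1$. Choose $Y$ at random from the two points, so that $\varphi(Y)$ has conditional mean $Z$. This adds at most $1/4$ to the variance.
\end{proof}

\subsection{The attack}

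\begin{theorem}\label{thm:lower}
Consider any voting protocol with $T\ge1$ rounds and sample size $k\ge1$. Let $L$ be a set of nodes and let $\gamma>0$ satisfy $m(L)+\gamma\le q<1/2$. Suppose that $m_i\le w$ and $p_i\le w$ for all $i\notin L$. Then there are inputs and a cautious adversary of weight $q$ for which
\begin{equation}\label{eq:bound}
\PP(\text{weak consensus})\ \le\ 4\cdot10^5\,\frac{k^2T^5w^2}{\gamma^4}.
\end{equation}
\end{theorem}
\begin{proof}
Put
\[
\pi=\frac{\gamma}{8T},\qquad \rho=\frac{\gamma}{8kT},\qquad \Delta=\frac{\rho}{w}.
\]
We may assume $\Delta\ge2$, since otherwise the right side of \eqref{eq:bound} exceeds $1$. In particular $w\le\gamma/16$. If $m(L)<\gamma/4$, add nodes to $L$ until its weight reaches $\gamma/4$. We then have
\[
\gamma/4\le m(L)\le q-\gamma/2 .
\]
The nodes of $L$ will be Byzantine and will always give one fixed reply. A \emph{configuration} is a list of states of the nodes outside $L$.

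\medskip\noindent\emph{Step 1: an auxiliary game.}
Fix a round and let $x$ be the configuration at its start. Let $\sigma_x$ be the law of the answer $(j,\text{reply of }j)$, where $j$ is drawn from $p$. Let $\mathcal M(x)$ be the set of probability laws $\mu$ on answers with $\mu\ge(1-\rho)\sigma_x$. This set is nonempty, convex and compact. A round of the game is played as follows.
\begin{enumerate}
\item The player chooses $\mu\in\mathcal M(x)$.
\item Every node outside $L$ receives $k$ independent answers from $\mu$ and updates according to the protocol. The result has a product law, denoted by $P_{x,\mu}$.
\item A set $R$ is drawn that contains each node outside $L$ independently with probability $\pi$. The player sees $R$ and the new states, and may overwrite the states in $R$.
\end{enumerate}
Let $X(t)$ be the configuration after round $t$.

Nearby configurations have a common move:
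\begin{equation}\label{eq:common}
d(x,x')\le\Delta\quad\Longrightarrow\quad\mathcal M(x)\cap\mathcal M(x')\ne\emptyset .
\end{equation}
Indeed, the nodes on which $x$ and $x'$ differ have total sampling probability at most $w\Delta=\rho$. The measure $(1-\rho)\max\{\sigma_x,\sigma_{x'}\}$ therefore has mass at most $(1-\rho)(1+\rho)\le1$, and some probability law dominates it.

\medskip\noindent\emph{Step 2: a Lipschitz martingale.}
For $b\in\{0,1\}$, let $E_b$ be the set of final configurations in which nodes outside $L$ of total weight greater than $1/2$ output $b$. Two such sets of nodes overlap in weight greater than $m(L)\ge\rho$. Hence every configuration in $E_0$ has distance greater than $\Delta$ from every configuration in $E_1$. With the convention $d(x,\emptyset)=\infty$, the function
\[
\varphi_T(x)=\min\{\Delta,d(x,E_0)\}
\]
is $1$-Lipschitz. It equals $0$ on $E_0$ and $\Delta$ on $E_1$.

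We construct $1$-Lipschitz functions $\varphi_{T-1},\dots,\varphi_0$ with values in $[0,\Delta]$. Given $\varphi_t$, apply Lemma~\ref{lem:steer} to it, and write $z(x,\mu)=z(P_{x,\mu})$ for the laws of round $t$. By Lemma~\ref{lem:steer}(a),
\[
\{z(x,\mu):\mu\in\mathcal M(x)\}=[\alpha(x),\beta(x)]
\]
is a subinterval of $[0,\Delta]$. We claim that, for all $x$ and $x'$,
\begin{equation}\label{eq:intervals}
\alpha(x')\le\beta(x)+d(x,x').
\end{equation}
This is clear if $d(x,x')>\Delta$. Otherwise, take a common move $\mu$ from \eqref{eq:common}. The laws $P_{x,\mu}$ and $P_{x',\mu}$ have the same marginal at every node $i$ with $x_i=x_i'$. Lemma~\ref{lem:steer}(b) gives
\[
\alpha(x')\le z(x',\mu)\le z(x,\mu)+d(x,x')\le\beta(x)+d(x,x'),
\]
as claimed. Now define
\[
\varphi_{t-1}(x)=\max_{x'}\,\big(\alpha(x')-d(x,x')\big).
\]
This function is $1$-Lipschitz. It is at least $\alpha(x)$, and by \eqref{eq:intervals} it is at most $\beta(x)$.

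In round $t$ and configuration $x$, the player chooses $\mu\in\mathcal M(x)$ with $z(x,\mu)=\varphi_{t-1}(x)$. The player then overwrites the states in $R$ as in Lemma~\ref{lem:steer}(c). Under this strategy $\varphi_t(X(t))$ is a martingale whose increments have conditional variance at most $5/\pi^2$. For every choice of inputs, Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
\PP\Big(|\varphi_T(X(T))-\varphi_0(X(0))|\ge\frac\Delta4\Big)\le\frac{80\,T}{\pi^2\Delta^2}=327680\,\frac{k^2T^5w^2}{\gamma^4}.
\end{equation}

\medskip\noindent\emph{Step 3: a static adversary can play the game.}
Before the protocol starts, the adversary makes independent random marks. For each node outside $L$, it marks each of the node's $kT$ queries with probability $\rho$, and each of its $T$ rounds with probability $\pi$. Let $B$ consist of $L$ and all nodes that have a mark.

Each node outside $L$ enters $B$ independently, with probability at most $kT\rho+T\pi=\gamma/4$. Since $\sum_{i\notin L}m_i^2\le w$, Hoeffding's inequality gives
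\begin{equation}\label{eq:budget}
\PP(m(B)>q)\le\PP\big(m(B\setminus L)>\gamma/2\big)\le e^{-\gamma^2/(8w)}\le128\,w^2/\gamma^4 .
\end{equation}
For the moment, ignore the restriction $m(B)\le q$.

A node of $B\setminus L$ runs the protocol and gives everyone the reply prescribed by its current state. It deviates in only two ways. At a marked query it uses, in place of the true answer, an independent sample from $(\mu-(1-\rho)\sigma_x)/\rho$. At the end of a marked round its state is overwritten as the player's strategy prescribes. The adversary is cautious, and the nodes outside $B$ follow the protocol exactly.

The marks of round $t$ are independent of $X(0),\dots,X(t-1)$, and the move $\mu$ depends only on $t$ and $X(t-1)$. Given these configurations, the answers used in round $t$ are therefore independent with law $\mu$. The set of nodes whose round $t$ is marked has the law of $R$ and is independent of the updates. So, averaged over the marks, the process $X(t)$ has exactly the law it has in the game.

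\medskip\noindent\emph{Step 4: the inputs.}
Let $\mathbf 0$ and $\mathbf 1$ be the two unanimous inputs. If $\varphi_0(\mathbf 0)\ge\Delta/2$, choose $\mathbf 0$; weak consensus then requires $X(T)\in E_0$. If $\varphi_0(\mathbf 1)\le\Delta/2$, choose $\mathbf 1$; weak consensus then requires $X(T)\in E_1$. If neither holds, changing one input at a time yields inputs with $|\varphi_0-\Delta/2|\le1/2$; weak consensus then requires $X(T)\in E_0\cup E_1$.

In each case weak consensus implies
\[
|\varphi_T(X(T))-\varphi_0(X(0))|\ge(\Delta-1)/2\ge\Delta/4 .
\]
Finally, let the adversary corrupt nobody when $m(B)>q$. This changes the probability of weak consensus by at most \eqref{eq:budget}. Adding \eqref{eq:cheb} and \eqref{eq:budget} proves the theorem.
\end{proof}

\begin{corollary}\label{cor:kappa}
There is an absolute constant $c>0$ with the following property. Suppose that a voting protocol reaches weak consensus with probability at least $2/3$, for all inputs and all cautious adversaries of weight $q<1/2$.
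\begin{enumerate}
\item[(a)] For all weights, every sampling law and all $0<\gamma<q$, we have $kT^{5/2}\ge c\,\gamma^2\kappa(q-\gamma)$.
\item[(b)] For equal weights and uniform sampling, $kT^{5/2}\ge c\,q^2N$. Equivalently, $qN\le c^{-1/2}\,T^{5/4}\sqrt{kN}$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), order the nodes by decreasing $m_i+p_i$. Let $L$ be the longest initial segment of weight at most $q-\gamma$. Together with the next node, $L$ has at least $\kappa(q-\gamma)$ members. Hence $m_i+p_i\le2/\kappa(q-\gamma)$ outside $L$, and we take this value as $w$. For (b), take $L=\emptyset$, $\gamma=q$ and $w=1/N$.
\end{proof}

The theorem also shows how much common randomness is needed.

\begin{corollary}\label{cor:beacon}
Under the assumptions of Theorem~\ref{thm:lower}, let $\delta$ be the right side of \eqref{eq:bound}. Suppose that the nodes also receive $b$ common uniform random bits. Then, for some inputs and some cautious adversary of weight $q$, weak consensus fails with probability at least $2^{-b}(1-\delta)$.
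\end{corollary}
\begin{proof}
Conditioned on all $b$ bits being zero, the protocol has no common randomness. Use the inputs and the adversary of Theorem~\ref{thm:lower} for that protocol.
\end{proof}

The factor $2^{-b}$ is sharp. Assume fair sampling and $q+\gamma<1/3$, and let each of $b$ threshold steps use one freshly revealed common bit. By Lemma~\ref{lem:threshold}, consensus fails with probability at most $2^{-b}+2Nb\,e^{-k\gamma^2/2}$.

\section{A matching protocol}\label{sec:upper}
With a sample size slightly above the Nakamoto coefficient, every node hears a set of heavy nodes that the adversary cannot corrupt entirely. These nodes can supply the thresholds, even if most of them are Byzantine.

\begin{theorem}\label{thm:upper}
For every $\gamma>0$ there are $C$ and $N_0$ such that the following holds for all $N\ge N_0$, all weights, and all $q$ with $q+\gamma<1/3$. There is a voting protocol with fair sampling, replies of at most $N^C$ bits,
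\[
T\le C\log N\qquad\text{and}\qquad k\le C\,\kappa(q+\gamma)\log N,
\]
that reaches consensus with probability at least $1-1/N$, for all inputs and all adversaries of weight $q$.
\end{theorem}
\begin{proof}
Let $K$ consist of the $\kappa(q+\gamma/2)$ heaviest nodes. Its honest members hold weight greater than $\gamma/2$. The nodes with ranks from $|K|$ to $\kappa(q+\gamma)$ also hold weight greater than $\gamma/2$. So every member of $K$ has weight at least $\gamma/(2\kappa(q+\gamma))$.

Give each $i\in K$ exactly $\lceil Nm_i\rceil$ \emph{tickets}. There are $n\le2N$ tickets. At least $\gamma N/2$ of them, and hence a fraction at least $\gamma/4$, have honest holders. Put
\[
a=\Big\lfloor\frac{\gamma N}{8\log N}\Big\rfloor,\qquad M=\big\lceil N^{2+64/\gamma}\big\rceil,\qquad \ell=\Big\lceil\frac{32}\gamma\log(4M)\Big\rceil .
\]

\medskip\noindent\emph{Two fixed tables.}
First, there are $h_1,\dots,h_M\in\{1,\dots,a\}^n$ such that every $r\in\{1,\dots,a\}^n$ differs from some $h_j$ in all coordinates. To see this, choose the $h_j$ uniformly and independently. For large $N$, each differs from a given $r$ everywhere with probability $(1-1/a)^n\ge e^{-4N/a}\ge N^{-64/\gamma}$. The choice thus fails with probability at most $a^ne^{-N^2}<1$.

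Second, a \emph{committee} is a list of $\ell$ tickets. It is \emph{good} if at least $\gamma\ell/8$ of its entries have honest holders, and \emph{bad} otherwise. There are $M$ committees such that, for every $B$ with $m(B)\le q$, fewer than $N$ of them are bad. Indeed, by Chernoff's bound a uniformly random list is bad for a given $B$ with probability at most $e^{-\gamma\ell/32}\le1/(4M)$. So $M$ independent lists fail with probability at most $2^NM^N(4M)^{-N}<1$.

Both tables are part of the protocol and are known to the adversary.

\medskip\noindent\emph{The protocol.}
Missing or malformed values are replaced by a default.
\begin{enumerate}
\item The holder of each ticket $\tau$ draws $r_\tau$ uniformly from $\{1,\dots,a\}$ and announces it in its reply.
\item Every node echoes, for each $\tau$, the first value it received from the holder. A node \emph{accepts} a value for $\tau$ if more than $2/3$ of its answers echo it. The node sets $e_j=1$ if it has accepted $h_j(\tau)$ for some $\tau$, and $e_j=0$ otherwise.
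\item For each $j\le M$ the nodes run two instances of $\ell$ threshold steps, all in parallel. The first instance starts from the bits $e_j$, the second from the inputs. In step $u$ of either instance, the threshold is drawn afresh and uniformly from $\{1/3,2/3\}$ by the holder of the $u$th ticket of committee $j$, which includes it in its reply.
\item Every node takes the least $j$ for which its first instance ended with $0$. It outputs its final opinion in the second instance of that $j$.
\end{enumerate}
This takes $\ell+3$ rounds.

\medskip\noindent\emph{Correctness.}
There are polynomially many polls. For $C$ large, with probability at least $1-N^{-2}$ all of them are accurate and every honest node samples all of $K$ in every round.

For a fixed $j$, the probability that no honest ticket draws $r_\tau=h_j(\tau)$ is at most $e^{-\gamma N/(2a)}\le N^{-4}$. So with probability at least $1-N^{-3}$, every bad committee is hit by an honest ticket in this sense.

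An honest holder draws its threshold after the answers that determine the current opinions have been given. It therefore picks the value in Lemma~\ref{lem:threshold}(b) with conditional probability $1/2$. This happens at least once in every instance of every good committee, except with probability $2M\,2^{-\gamma\ell/8}\le2/M$.

These three events hold together with probability at least $1-1/N$. Assume that they do. By Lemma~\ref{lem:threshold}, both instances of every good committee end unanimously. Every honest node accepts the values of the honest tickets. So the first instance of every bad committee starts, and hence ends, with unanimous opinion $1$.

By \eqref{eq:acc}, a value accepted by an honest node is echoed by honest weight greater than $2/3-m(B)-\gamma/2>(1-m(B))/2$. Thus, for each ticket, at most one value is accepted among all honest nodes. By the property of the first table, there is a $j$ with $e_j=0$ at all honest nodes. Its first instance ends with $0$.

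All honest nodes therefore select the same index in the last step, and its committee is good. They output the same value, which is valid by Lemma~\ref{lem:threshold}(a).
\end{proof}

\section{Protocols that only count votes}\label{sec:count}
The protocol above uses long replies and the identities of the queried nodes. The fair scheme of \cite{MPCS} uses neither. For such schemes a stronger bound holds, and increasing $k$ does not help.

\begin{theorem}\label{thm:count}
Consider a voting protocol with fair sampling and replies in $\{0,1\}$, whose updates ignore the identities in the answers. Let $B$ be any set of weight $q\in(0,1/2)$, and let $H=\sum_{i\notin B}m_i^2$. For every $k$, there are inputs and a strategy for $B$ such that
\[
\PP(\text{weak consensus})\le2(T+1)\,e^{-q^2/(2H)} .
\]
The strategy observes only the total honest weight that currently replies $1$.
\end{theorem}
\begin{proof}
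Put $\delta=e^{-q^2/(2H)}$. For $u\in[0,1]$ define an ideal execution as follows. The honest inputs are independent Bernoulli$(u)$ variables. Let $S_t$ be the honest weight that replies $1$ in round $t$. In that round, every honest node receives $k$ fresh independent bits with mean $y_t=\E S_t+q/2$. By induction on $t$, the honest states are independent and their laws are continuous in $u$. Hoeffding's inequality gives $\PP(|S_t-\E S_t|>q/2)\le2\delta$.

In the real execution, the adversary answers each query with $1$ independently with probability $(y_t-S_t)/q$, as long as this number lies in $[0,1]$. Each reply received is then $1$ with probability exactly $y_t$. The two executions can thus be coupled to coincide, except with probability $2T\delta$.

Let $W_b$ be the honest weight that outputs $b$ in the ideal execution. If $\E W_b\le\E W_{1-b}$, then $\E W_b\le(1-q)/2$, and so $\PP(W_b>1/2)\le\delta$. If $\E W_0\le\E W_1$ at $u=0$, choose $u=0$. If $\E W_1\le\E W_0$ at $u=1$, choose $u=1$. If neither holds, continuity gives a $u$ with $\E W_0=\E W_1$. In each case the ideal execution reaches weak consensus with probability at most $2\delta$. This proves the bound for random inputs, and averaging yields fixed inputs.
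\end{proof}

For example, take $1000$ nodes of equal weight, $q=1/4$ and $T=50$, which are among the parameters simulated in \cite{MPCS}. The bound is then below $10^{-16}$.

\section{Distribution of weight}\label{sec:zipf}
Following \cite{MPCS}, we now assume a Zipf law, $m_i=i^{-s}/\sum_{j\le N}j^{-s}$.

\begin{corollary}
Fix $s\ge0$, $q\in(0,1/3)$ and $\varepsilon>0$, and let $N\to\infty$. Every voting protocol as in Corollary~\ref{cor:kappa} satisfies the bound in the middle column. The sample size in the right column suffices for consensus in $O(\log N)$ rounds, in the sense of Theorem~\ref{thm:upper}.
\begin{center}
\begin{tabular}{c|c|c}
 & necessary & sufficient\\\hline
$s<1$ & $kT^{5/2}=\Omega(N)$ & $k=O(N\log N)$\\
$s=1$ & $kT^{5/2}=\Omega(N^q/\log^2N)$ & $k=O(N^{q+\varepsilon})$\\
$s>1$ & --- & $k=O(\log N)$
\end{tabular}
\end{center}
\end{corollary}
\begin{proof}
Fix $x\in(0,1)$. Comparing sums with integrals gives $\kappa(x)\sim x^{1/(1-s)}N$ if $s<1$, and $\kappa(x)=O(1)$ if $s>1$. If $s=1$, then $\log\kappa(x)=x\log N+O(1)$, uniformly in $x$. For the lower bounds, apply Corollary~\ref{cor:kappa}(a) with $\gamma=q/2$ if $s<1$, and with $\gamma=1/\log N$ if $s=1$. For the upper bounds, apply Theorem~\ref{thm:upper} with a fixed $\gamma<\min\{\varepsilon,1/3-q\}$.
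\end{proof}

For $s<1$, it is proposed in \cite{MPCS} that the $\Theta(N^{s/(1+s)})$ heaviest nodes gossip their opinions to everyone. With fair sampling this does not affect the lower bound. For large $N$ these nodes lie in the set $L$, and they can gossip a constant.

\section{Discussion}\label{sec:discussion}
Against an omniscient and unbounded adversary, the scalability of FPC in a decentralized network depends on its common random thresholds. No update rule can replace them. A protocol that runs in polylogarithmic time without them needs samples about as large as the smallest set of nodes that the adversary cannot afford. For weight distributions that make small samples sufficient, a small set of nodes holds about as much weight as the adversary.

Some quantitative questions remain. We do not know whether the exponent $5/2$ in \eqref{eq:main} can be lowered to $1$. It cannot go below $1$, because the queries of Theorem~\ref{thm:upper} can be spread over consecutive rounds. We have not optimized the constant in Theorem~\ref{thm:lower}. The replies in Theorem~\ref{thm:upper} are too long for practical use, and it would be useful to know how short they can be.

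The lower bound also shows what a designer has to change. Its proof needs Byzantine nodes that can misreport what they have heard, which signatures would prevent. It needs an adversary that sees the honest states. It also needs communication by freshly sampled queries alone, which excludes the chosen peers of \cite{KSSV}. A scalable and decentralized voting protocol without common randomness must give up one of these features of the model.

\begin{thebibliography}{99}
\bibitem{AAE} D. Angluin, J. Aspnes, D. Eisenstat. A simple population protocol for fast robust approximate majority. \emph{Distributed Computing} 21, 2008.
\bibitem{Aspnes} J. Aspnes. Lower bounds for distributed coin-flipping and randomized consensus. \emph{J. ACM} 45, 1998.
\bibitem{AC} H. Attiya, K. Censor. Tight bounds for asynchronous randomized consensus. \emph{J. ACM} 55, 2008.
\bibitem{BB} Z. Bar-Joseph, M. Ben-Or. A tight lower bound for randomized synchronous consensus. \emph{PODC}, 1998.
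\bibitem{BPV} M. Ben-Or, E. Pavlov, V. Vaikuntanathan. Byzantine agreement in the full-information model in $O(\log n)$ rounds. \emph{STOC}, 2006.
\bibitem{BLLNY} A. Bhangale, C.-D. Liu-Zhang, J. Loss, K. Nayak, S. Yandamuri. Leader election with poly-logarithmic communication per party. \emph{CRYPTO}, 2025.
\bibitem{DGMSS} B. Doerr, L. A. Goldberg, L. Minder, T. Sauerwald, C. Scheideler. Stabilizing consensus with the power of two choices. \emph{SPAA}, 2011.
\bibitem{Efron} Y. Efron. Settling the round complexity of Byzantine agreement against a full-information, adaptive adversary. arXiv:2607.14413, 2026.
\bibitem{GPV} S. Goldwasser, E. Pavlov, V. Vaikuntanathan. Fault-tolerant distributed computing in full-information networks. \emph{FOCS}, 2006.
\bibitem{GMS} A. Gutierrez, S. M\"uller, S. \v{S}ebek. On asymptotic fairness in voting with greedy sampling. arXiv:2101.11269, 2021.
\bibitem{HKK} D. Holtby, B. M. Kapron, V. King. Lower bound for scalable Byzantine agreement. \emph{Distributed Computing} 21, 2008.
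\bibitem{KSSV} V. King, J. Saia, V. Sanwalani, E. Vee. Scalable leader election. \emph{SODA}, 2006.
\bibitem{Lewko} A. Lewko. The contest between simplicity and efficiency in asynchronous Byzantine agreement. arXiv:1106.5170, 2011.
\bibitem{McShane} E. J. McShane. Extension of range of functions. \emph{Bull. Amer. Math. Soc.} 40, 1934.
\bibitem{MPCS} S. M\"uller, A. Penzkofer, D. Camargo, O. Saa. On fairness in voting consensus protocols. arXiv:2012.08313, 2020.
\bibitem{FPC} S. Popov, W. J. Buchanan. FPC-BI: Fast probabilistic consensus within Byzantine infrastructures. \emph{J. Parallel Distrib. Comput.} 147, 2021.
\bibitem{PM} S. Popov, S. M\"uller. Voting-based probabilistic consensuses and their applications in distributed ledgers. arXiv:2104.05313, 2021.
\bibitem{Rabin} M. O. Rabin. Randomized Byzantine generals. \emph{FOCS}, 1983.
\bibitem{RSS} P. Robinson, C. Scheideler, A. Setzer. Breaking the $\tilde\Omega(\sqrt n)$ barrier: Fast consensus under a late adversary. arXiv:1805.00774, 2018.
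\bibitem{RSZ} A. Russell, M. Saks, D. Zuckerman. Lower bounds for leader election and collective coin-flipping in the perfect information model. \emph{SIAM J. Comput.} 31, 2002.
\bibitem{RZ} A. Russell, D. Zuckerman. Perfect information leader election in $\log^*n+O(1)$ rounds. \emph{J. Comput. Syst. Sci.} 63, 2001.
\bibitem{Talagrand} M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES} 81, 1995.
\end{thebibliography}

\end{document}
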